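# On the Existence of Properly Efficient Points and the Bishop–Phelps Theorem for Positive Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a real Banach space $E$ be ordered by a closed convex cone $K\neq E$. We prove the following alternative. If every bounded decreasing sequence has a weak cluster point, then for each nonempty closed bounded convex set the positive functionals attaining their infimum on it are dense in the dual cone. Otherwise there is a bounded convex body on which no nonzero positive functional attains its infimum. For a nonzero cone with a strictly positive functional we show that if all nonempty closed bounded sets, or all convex ones, have efficient points, then they all have properly efficient points. Neither compactness nor a bounded base is needed. In Fréchet spaces this implication fails even for nuclear cones, and we find the necessary and sufficient condition that replaces it.

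**Key words.** Multiobjective optimization, proper efficiency, scalarization, support functional, domination property.

## 1. Introduction

Let $E$ be a real Hausdorff locally convex space with dual $E'$, and let $K\subset E$ be a closed convex cone. We write $x\leqslant y$ when $y-x\in K$. A point $x$ of a set $A\subset E$ is *efficient* if $y\in A$ and $y\leqslant x$ imply $x\leqslant y$. These points form the set $Min(A|K)$. Put

$$K^*=\{f\in E': f\geqslant 0 \text{ on } K\},\qquad K^\#=\{f\in E': f>0 \text{ on } K\setminus\{0\}\},$$

and let $\Sigma(A)$ be the set of those $f\in E'$ which attain their infimum on $A$.

Suppose that $K\neq\{0\}$. We denote by $Pos(A|K)$ the set of points at which some $f\in K^\#$ attains its infimum on $A$. A *dilation* of $K$ is a closed convex cone $C\neq E$ with $K\setminus\{0\}\subset int\,C$. A point $x\in A$ is *properly efficient* in the sense of Henig [14], written $x\in He(A|K)$, if $A\cap(x-int\,C)=\emptyset$ for some dilation $C$. Equivalently, $x$ is efficient for the cone $int\,C\cup\{0\}$. One has

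$$Pos(A|K)\subset He(A|K)\subset Min(A|K),$$

and by the separation theorem the first two sets coincide when $A$ is convex.

Efficient points of noncompact sets were obtained by Borwein [5] for Daniell cones in boundedly order complete spaces, and by Isac [15] for nuclear cones. Ha [12] isolated a property (\*\*), namely the convergence of bounded monotone nets lying in complete sets. She proved that under this property every nonempty closed bounded subset of a quasicomplete space has efficient points; see also [13]. Her theorem covers cones which are not nuclear, such as the positive cones of Orlicz spaces with the $\Delta_2$-condition. It does not say whether any of the points obtained is properly efficient or, in the convex case, minimizes a nonzero positive functional.

To our knowledge, the general existence theorems for such points rest on one of two hypotheses. The first is compactness or weak compactness of the set or of its sections. This is the setting of the Arrow–Barankin–Blackwell theorem [1] and of its extensions [9, 11, 23]. The second is that $K$ has a bounded base, which in a Banach space means that $K$ is nuclear; see [6] and ([9] Proposition 3.5). In that case $K^*$ has interior points, and the theorem of Bishop and Phelps [4] provides support functionals among them.

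Both hypotheses fail for general closed bounded convex sets in the Orlicz space $L\log L$. One cannot simply apply the Bishop–Phelps theorem to $A+K$, since this set need not be closed. For solid sets in a lattice one may replace a support functional by its modulus, as in ([21] Proposition 4.3), but this device is not available for other sets. What is needed is a common support functional of $A$ and $K$, and Phelps [24] showed that the support theorems do not in general extend to pairs of convex sets.

In this paper we determine exactly when the required functionals exist. Say that $K$ has property (w\*\*) if every bounded decreasing sequence has a weak cluster point. Our main result, Theorem 3.3, concerns a closed convex cone $K\ne E$ in a Banach space. Under (w\*\*), the set $\Sigma(A)\cap K^*$ is dense in $K^*$ for every nonempty closed bounded convex set $A$. Without (w\*\*), it equals $\{0\}$ for some bounded convex body. The Bishop–Phelps theorem is the case $K=\{0\}$. As a consequence, a nonzero Banach lattice contains $c_0$ if and only if it has an equivalent norm for which no nonzero positive functional attains its norm.

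For $K\neq\{0\}$ with $K^\#\ne\emptyset$ in a Banach space, Theorems 3.3 and 3.5 show that proper efficiency needs no additional hypothesis on the cone. If all nonempty closed bounded sets, or all convex ones, have efficient points, then they have properly efficient points, and these dominate the set up to an arbitrarily small error. In Fréchet spaces this is false. There Theorem 4.3 shows that properly efficient points exist in all these sets if and only if one dilation of $K$ has the corresponding cluster point property.

Section 2 studies the stability of (\*\*) and (w\*\*). Section 3 contains a variational principle and the results for Banach spaces. Section 4 treats Fréchet spaces.

## 2. Stability Properties of Cones

Throughout, $K$ is a closed convex cone and all seminorms are continuous. The convex hull and the closed convex hull are denoted by $co$ and $\overline{co}$.

DEFINITION 2.1. A cone has *property* (w\*\*) if every bounded sequence which is decreasing for this cone has a weak cluster point. A cone in a Fréchet space has *property* (\*\*) if every such sequence converges.

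The second definition agrees with that of [12], because a monotone net which is not Cauchy contains a monotone sequence which is not Cauchy. In Banach spaces this class of cones goes back to Krasnoselskii [18].

For a seminorm $p$ put

$$q_p(x)=\inf\{p(x+k):k\in K\}.$$

This function is sublinear and continuous, vanishes on $-K$, and satisfies $0\leqslant q_p\leqslant p$. Consequently,

$$g \text{ linear and } g\leqslant q_p\quad\Longrightarrow\quad g\in K^*\text{ and } |g|\leqslant p. \tag{2.1}$$

DEFINITION 2.2. A sequence $(x_n)$ is *$p$-decreasing* if $\sum_n q_p(x_{n+1}-x_n)<\infty$. When $p$ is the norm of a Banach space we write $q$ for $q_p$ and call the sequence *almost decreasing*.

These sequences are closely related to dilations. The cones in the next proposition are a variant of the dilating cones of [6, 14].

PROPOSITION 2.3. *Let $K\neq\{0\}$.*

(i) *For $f\in K^\#$ and a seminorm $p$, the set $C(f,p)=\{x:q_p(-x)\leqslant f(x)\}$ is a dilation of $K$ with interior $\{x:q_p(-x)<f(x)\}$. Every bounded sequence which is decreasing for $C(f,p)$ is $p$-decreasing.*

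(ii) *For every dilation $C$ there is a seminorm $p$ such that each $p$-decreasing sequence differs by a null sequence from one which is decreasing for $C$.*

*Proof.* (i) The function $x\mapsto q_p(-x)-f(x)$ is continuous, sublinear and negative on $K\setminus\{0\}$. Moreover $C(f,p)\subset\{f\geqslant0\}\neq E$. This gives the first assertion. If $x_n-x_{n+1}\in C(f,p)$, then $q_p(x_{n+1}-x_n)\leqslant f(x_n)-f(x_{n+1})$. The right-hand sides are summable when $(x_n)$ is bounded.

(ii) Choose $e\in int\,C$ and $p$ with $e+\{p\leqslant1\}\subset C$. If $q_p(x)<t$, then $p(x+k)<t$ for some $k\in K$, and hence $te-x=(te-x-k)+k\in C$. Given a $p$-decreasing sequence, put

$$t_n=q_p(x_{n+1}-x_n)+2^{-n},\qquad y_n=x_n+\Big(\sum_{j\geqslant n}t_j\Big)e.$$

Then $y_n-x_n\to0$ and $y_n-y_{n+1}=t_ne-(x_{n+1}-x_n)\in C$. ∎

In a Banach space the errors can be absorbed without enlarging the cone.

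PROPOSITION 2.4. *In a Banach space every almost decreasing sequence differs by a null sequence from a decreasing one. Hence a bounded almost decreasing sequence converges if $K$ has property* (\*\*), *and has a weak cluster point if $K$ has property* (w\*\*).

*Proof.* Choose $k_n\in K$ so that the vectors $u_n=x_{n+1}-x_n+k_n$ satisfy $\sum\|u_n\|<\infty$. Put $y_n=x_n+\sum_{j\geqslant n}u_j$. Then $y_n-x_n\to0$ and $y_n-y_{n+1}=k_n$. ∎

Together with Proposition 2.3(i) this yields the following.

COROLLARY 2.4.1. *Let $E$ be a Banach space, $K\ne\{0\}$, $f\in K^\#$ and $\lambda>0$. If $K$ has property* (\*\*) *or* (w\*\*), *then its dilation $C(f,\lambda\|\cdot\|)$ has the same property.*

For the converse theorems we use a form of James's sequential criterion for weak compactness [17]. We include its proof.

PROPOSITION 2.5. *Let $(x_n)$ be a bounded sequence without weak cluster points in a Fréchet space. There are a subsequence $(y_n)$ and an equicontinuous sequence $(g_j)$ in $E'$ such that*

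$$g_j(y_n)=0\ \text{ for } n<j,\qquad g_j(y_n)\geqslant1\ \text{ for } n\geqslant j. \tag{2.2}$$

*Proof.* Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put $\xi(g)=\lim_{\mathcal U}g(x_n)$ for $g\in E'$. The linear form $\xi$ is not represented by a point of $E$. By Grothendieck's completeness theorem ([25] IV.6.2), it is not weak\* continuous on some set $\{g:|g|\leqslant r\}$, where $r$ is a seminorm. Hence there are $\theta>0$ and a weak\* null net $(g_\alpha)$ with $|g_\alpha|\leqslant r$ and $\xi(g_\alpha)\geqslant2\theta$.

Let $F\subset E$ be a finite-dimensional subspace. Then $|g_\alpha|\leqslant\epsilon_\alpha r$ on $F$, with $\epsilon_\alpha\to0$. Extend $g_\alpha|_F$ to $h_\alpha\in E'$ with $|h_\alpha|\leqslant\epsilon_\alpha r$. Since $(x_n)$ is bounded, $\xi(h_\alpha)\to0$. So for a suitable $\alpha$ the functional $g=(g_\alpha-h_\alpha)/\theta$ vanishes on $F$ and satisfies $|g|\leqslant 2r/\theta$ and $\xi(g)>1$.

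Having chosen $y_1,\dots,y_{j-1}$, let $g_j$ be such a functional for their span. Then take for $y_j$ a later term of $(x_n)$ with $g_i(y_j)>1$ for all $i\leqslant j$. ∎

EXAMPLES 2.6.

*Example 2.6.1.* In a reflexive space every cone has property (w\*\*). In a Banach space without a copy of $c_0$, every normal cone has property (\*\*); compare [20]. Indeed, normality gives $E'=K^*-K^*$. Hence a bounded decreasing sequence satisfies $\sum|f(x_{n+1}-x_n)|<\infty$ for all $f\in E'$, and it converges by the Bessaga–Pełczyński theorem [3].

*Example 2.6.2.* For the positive cone of a Banach lattice, (w\*\*) and (\*\*) coincide. To see this, let $x$ be a weak cluster point of a decreasing sequence, and choose $u\in co\{x_n\}$ with $\|u-x\|<\epsilon$. Then $0\leqslant x_n-x\leqslant u-x$ for large $n$, so $\|x_n-x\|<\epsilon$. The lattices with property (\*\*) are called KB-spaces. They are exactly those which contain no copy of $c_0$ ([19] Theorem 1.c.4).

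*Example 2.6.3.* Let $\Phi(t)=|t|\log(1+|t|)$. This function satisfies the $\Delta_2$-condition, and $L^\Phi[0,1]=L\log L$ is a nonreflexive KB-space. Its cone has no bounded base. Otherwise there would be $c>0$ with $\|\sum x_i\|\geqslant c\sum\|x_i\|$ for positive $x_i$. Dividing $[0,1]$ into $n$ equal parts would then give $\|1\|\geqslant cn/\Phi^{-1}(n)\to\infty$.

*Example 2.6.4.* The positive cones of $c_0$ and $C[0,1]$ fail (w\*\*), as the sequences $-(e_1+\dots+e_n)$ and $t^n$ show. In particular, $C[0,1]$ should be omitted from the list in ([12] Example 2.10.1).

## 3. Existence Theorems

We start with a variational principle valid in any locally convex space. The iteration is that of Bishop–Phelps and Ekeland [4, 10], run with the nonsymmetric distance $q_p$; see [8] for Ekeland's principle in quasi-metric spaces. The passage to a linear perturbation follows Brøndsted and Rockafellar [7]. By (2.1), the use of $q_p$ makes this perturbation positive.

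THEOREM 3.1. *Let $A\subset E$ be nonempty and closed, let $\varphi:A\to\mathbb R$ be lower semicontinuous and bounded below, and let $p$ be a seminorm. Assume one of the following:*

(i) *every $p$-decreasing sequence in $A$ has a cluster point;*

(ii) *$A$ and $\varphi$ are convex, and every $p$-decreasing sequence in $A$ has a weak cluster point.*

*Then for $a\in A$ and $\lambda>0$ there is $\bar x\in A$ such that*

$$\varphi(\bar x)+\lambda q_p(\bar x-a)\leqslant\varphi(a), \tag{3.1}$$

$$\varphi(x)+\lambda q_p(x-\bar x)\geqslant\varphi(\bar x)\quad\text{for all }x\in A. \tag{3.2}$$

*In case* (ii) *there is $g\in K^*$ with $|g|\leqslant\lambda p$ such that $\varphi+g$ attains its infimum on $A$ at $\bar x$.*

*Proof.* For $y\in A$ let

$$S(y)=\{x\in A:\varphi(x)+\lambda q_p(x-y)\leqslant\varphi(y)\}.$$

This set contains $y$ and is closed. In case (ii) it is convex, hence weakly closed. Also $x\in S(y)$ implies $S(x)\subset S(y)$.

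Put $x_0=a$ and choose $x_{n+1}\in S(x_n)$ with $\varphi(x_{n+1})\leqslant\inf\varphi(S(x_n))+2^{-n}$. Since $\lambda q_p(x_{n+1}-x_n)\leqslant\varphi(x_n)-\varphi(x_{n+1})$, the sequence is $p$-decreasing. Let $\bar x$ be a cluster point of it, taken in the weak topology in case (ii). Then $\bar x\in S(x_n)$ for all $n$, which gives (3.1).

If $x\in S(\bar x)$, then $x\in S(x_n)$, and so

$$\varphi(x)\geqslant\varphi(x_{n+1})-2^{-n}\geqslant\varphi(\bar x)-2^{-n}$$

for every $n$. Thus (3.2) holds on $S(\bar x)$. Outside $S(\bar x)$ it holds by the definition of that set.

In case (ii) define

$$h(z)=\inf\{\lambda q_p(z+t(x-\bar x))+t(\varphi(x)-\varphi(\bar x)):t\geqslant0,\ x\in A\}.$$

By (3.2) and the sublinearity of $q_p$ we have $-\lambda q_p(-z)\leqslant h(z)\leqslant\lambda q_p(z)$. The convexity of $A$ and $\varphi$ makes $h$ sublinear. Take a linear $g\leqslant h$. By (2.1), $g\in K^*$ and $|g|\leqslant\lambda p$. Finally, for $x\in A$,

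$$g(\bar x-x)\leqslant h(\bar x-x)\leqslant\varphi(x)-\varphi(\bar x).\qquad∎$$

COROLLARY 3.1.1. *Let $K\neq\{0\}$, and let $A$, $p$ and $\varphi=f\in K^\#$ satisfy the hypotheses of Theorem 3.1. Then $A\subset cl(He(A|K)+K)$. In particular $He(A|K)\ne\emptyset$.*

*Proof.* Let $a\in A$ and let $r\geqslant p$ be a seminorm. The hypotheses remain true with $r$ in place of $p$. Apply the theorem with $r$ and $\lambda>f(a)-\inf f(A)$. By (3.2) and Proposition 2.3(i), the set $A$ does not meet $\bar x-int\,C(f,\lambda r)$. Thus $\bar x\in He(A|K)$. By (3.1), $r(\bar x+k-a)<1$ for some $k\in K$. Since $r\geqslant p$ was arbitrary, the inclusion follows. ∎

For the rest of this section $E$ is a Banach space with closed unit ball $B$. We next show that a single sequence violating (w\*\*) is enough to exclude all nonzero positive functionals at once.

PROPOSITION 3.2. *Suppose that $K$ does not have property* (w\*\*).

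(i) *There is a closed bounded convex set $A$ with nonempty interior such that $\Sigma(A)\cap K^*=\{0\}$.*

(ii) *If $K-K$ is dense in $E$, the unit ball of some equivalent norm has this property.*

(iii) *If $K$ is pointed, some nonempty closed bounded convex set has no efficient point.*

*Proof.* Apply Proposition 2.5 to a bounded decreasing sequence without weak cluster points. For the resulting subsequence put

$$P_N=co\{y_n:n<N\},\qquad Q_N=co\{y_n:n\geqslant N\}.$$

By (2.2), the distances $dist(P_N,Q_N)$, $N\geqslant2$, have a positive lower bound. After multiplying the sequence by a positive number and translating it, we may assume that they are at least $5$ and that $y_1=0$. Then

$$\text{no } z\in E \text{ satisfies } dist(z,Q_N)\leqslant2 \text{ for all } N\geqslant 2. \tag{3.3}$$

Indeed, for such $z$ choose $u\in Q_2$ with $\|u-z\|<5/2$. Next choose $N$ with $u\in P_N$, and $v\in Q_N$ with $\|v-z\|<5/2$. Then $\|u-v\|<5$, which is impossible.

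(i) Put

$$A_n=y_n+(1-2^{-n})B-(K\cap B),\qquad A=\overline{co}\bigcup_{n\geqslant1}A_n.$$

The set $A$ is bounded and contains $\frac12B$. Let $f\in K^*$ with $\|f\|=1$. The numbers $f(y_n)$ decrease to some $L\leqslant0$. Put $s=\sup f(K\cap B)$ and $\mu=L-1-s$. Then

$$\inf f(A_n)=f(y_n)-1+2^{-n}-s\geqslant\mu+2^{-n},\qquad \inf f(A)=\mu.$$

Suppose that $z\in A$ and $f(z)=\mu$, and fix $N\geqslant2$. Write $z=\lim_i\,(t_iu_i+(1-t_i)v_i)$, where

$$t_i\in[0,1],\qquad u_i\in co\bigcup_{n<N}A_n,\qquad v_i\in co\bigcup_{n\geqslant N}A_n\subset Q_N+2B.$$

Since $f(u_i)\geqslant\mu+2^{-N}$ and $f(v_i)\geqslant\mu$, we get $t_i\to0$. Hence $v_i\to z$ and $dist(z,Q_N)\leqslant2$. This holds for every $N$, contrary to (3.3).

(ii) The set $U=\overline{co}(A\cup-A)$ is the unit ball of an equivalent norm. Let $f$ be as above. The density of $K-K$ gives $s>0$, so $\mu<-1$. Since $y_n\leqslant0$, we have $f\geqslant-1$ on $-A$. Thus $\inf f(U)=\mu$. If $z\in U$ and $f(z)=\mu$, then in convex combinations approximating $z$ the weight carried by $-A$ tends to zero. So $z\in A$, which was excluded in (i).

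(iii) Let $D=\overline{co}\{y_n\}$ and suppose that $z\in Min(D|K)$. Fix $N\geqslant2$. Since $P_N$ is compact and $Q_N$ is bounded, we can write $z=tu+(1-t)v$ with $t\in[0,1]$, $u\in P_N$ and $v\in cl\,Q_N$. We have $u-y_N\in K\setminus\{0\}$. If $t>0$, the point $ty_N+(1-t)v$ of $D$ lies below $z$ and differs from it, which is impossible because $K$ is pointed. Therefore $z\in cl\,Q_N$ for every $N$, again contrary to (3.3). ∎

We can now prove the main theorem.

THEOREM 3.3. *Let $K\neq E$ be a closed convex cone in a Banach space $E$, and let $\mathcal A$ be the family of nonempty closed bounded convex subsets of $E$. The following assertions are equivalent:*

(a) *$K$ has property* (w\*\*);

(b) *for all $A\in\mathcal A$, $f\in E'$ and $\epsilon>0$ there is $g\in K^*$ with $\|g\|\leqslant\epsilon$ and $f+g\in\Sigma(A)$;*

(c) *$\Sigma(A)\cap K^*$ is norm dense in $K^*$ for every $A\in\mathcal A$;*

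(d) *$\Sigma(A)\cap K^*\neq\{0\}$ for every $A\in\mathcal A$.*

*If $K$ is pointed, they are equivalent to*

(e) *$Min(A|K)\neq\emptyset$ for every $A\in\mathcal A$.*

*If $K\neq\{0\}$ and $K^\#\neq\emptyset$, they are equivalent to each of*

(f) *$Pos(A|K)\neq\emptyset$ for every $A\in\mathcal A$;*

(g) *$A\subset cl(Pos(A|K)+K)$ for every $A\in\mathcal A$.*

*If $K-K$ is dense in $E$, they are equivalent to*

(h) *for every equivalent norm on $E$, some nonzero element of $K^*$ attains its norm.*

*Proof.* Assume (a). By Proposition 2.4, every $A\in\mathcal A$ satisfies hypothesis (ii) of Theorem 3.1 with $p=\|\cdot\|$ and any $\varphi\in E'$. That theorem, with $\lambda=\epsilon$, gives (b). Since $He(A|K)=Pos(A|K)$ for convex $A$, Corollary 3.1.1 gives (g), and hence (f).

Clearly (b) implies (c). As $K\neq E$, we have $K^*\neq\{0\}$, so (c) implies (d) and (h). Conversely, (d) and (f) imply (a) by Proposition 3.2(i), (h) implies (a) by Proposition 3.2(ii), and (e) implies (a) by Proposition 3.2(iii).

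It remains to derive (e) from (a). Let $\Gamma$ be a nonempty chain in $A\in\mathcal A$. Every sequence in $\Gamma$ has a monotone subsequence, and therefore a weak cluster point. By Eberlein's theorem, the weak closure $\overline\Gamma\subset A$ is weakly compact. The weakly closed sets $\overline\Gamma\cap(x-K)$, $x\in\Gamma$, are nonempty and nested. A common point of them is a lower bound of $\Gamma$ in $A$, and Zorn's lemma applies. ∎

COROLLARY 3.3.1. *Let $E\neq\{0\}$ be a Banach lattice. If $E$ contains no copy of $c_0$, then for every nonempty closed bounded convex set the positive functionals attaining their infimum on it are dense in the positive cone of $E'$. If $E$ contains a copy of $c_0$, then for some equivalent norm no nonzero positive functional attains its norm.*

*Proof.* Combine Theorem 3.3 with Example 2.6.2. ∎

The equivalent norm here is not required to be a lattice norm.

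COROLLARY 3.3.2. *A Banach space $E\neq\{0\}$ contains no copy of $c_0$ if and only if assertion* (c) *holds for every closed normal cone in $E$.*

*Proof.* Use Example 2.6.1 in one direction. In the other, take the image of the positive cone of $c_0$ under an embedding and use Example 2.6.4. ∎

The alternative also holds for sets of functionals which are not cones.

COROLLARY 3.3.3. *Let $W\subset E'\setminus\{0\}$ be nonempty, convex and weak\* closed, and put $K=\{x:w(x)\geqslant0\text{ for all }w\in W\}$. If $K$ has property* (w\*\*), *then $\Sigma(A)\cap W$ is norm dense in $W$ for every $A\in\mathcal A$. Otherwise $\Sigma(A)\cap W=\emptyset$ for some $A\in\mathcal A$.*

*Proof.* The second assertion follows from Proposition 3.2(i). For the first, consider the cone

$$K_1=\{(x,t)\in E\times\mathbb R:w(x)+t\geqslant0\text{ for all }w\in W\}.$$

By separation, $(h,1)\in K_1^*$ if and only if $h\in W$, and there is $e\in E$ with $w(e)\geqslant1$ for all $w\in W$.

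Let $(x_n,t_n)$ be bounded and decreasing for $K_1$. Passing to a subsequence, assume that $r_n=\sum_{j\geqslant n}|t_{j+1}-t_j|$ is finite. Then $x_n+r_ne$ is decreasing for $K$, so it has a weak cluster point. Since $r_n\to 0$ and $(t_n)$ converges, $K_1$ has property (w\*\*).

Now apply (b) to $A\times\{0\}$ and $(w,1)$, where $w\in W$. We obtain arbitrarily small $(g,s)\in K_1^*$ with $w+g\in\Sigma(A)$. The functional $(w+g)/(1+s)$ lies in $\Sigma(A)\cap W$ and is close to $w$. ∎

We turn to sets which need not be convex. Following Bednarczuk [2], call $x\in A$ *strictly efficient* if $y_i\in A$ and $q(y_i-x)\to0$ imply $y_i\to x$. The set of these points is denoted by $StMin(A|K)$. Each of them satisfies $A\cap(x-K)=\{x\}$.

PROPOSITION 3.4. *Let $K$ have property* (\*\*) *and let $A$ be closed and bounded. For $a\in A$ and $\epsilon>0$ there is $\bar x\in StMin(A|K)$ with $q(\bar x-a)<\epsilon$.*

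*Proof.* Put $x_0=a$ and $\delta_0=\epsilon$. Given $x_n$ and $\delta_n$, let $S_n=\{y\in A:q(y-x_n)<\delta_n\}$. Choose $x_{n+1}\in S_n$ and define $\delta_{n+1}$ so that

$$\|x_{n+1}-x_n\|\geqslant\tfrac12\sup_{y\in S_n}\|y-x_n\|,\qquad \delta_{n+1}=\tfrac12\big(\delta_n-q(x_{n+1}-x_n)\big).$$

Then $cl\,S_{n+1}\subset S_n$ and $\delta_n\leqslant2^{-n}\epsilon$. The sequence $(x_n)$ is almost decreasing. By Proposition 2.4 it converges, and its limit $\bar x$ lies in every $S_n$. Moreover $diam\,S_n\leqslant4\|x_{n+1}-x_n\|\to0$.

If $y_i\in A$ and $q(y_i-\bar x)\to0$, then for each $n$ the points $y_i$ eventually belong to $S_n$. Hence $y_i\to\bar x$. ∎

THEOREM 3.5. *Let $K\neq\{0\}$ be a closed convex cone in a Banach space, with $K^\#\neq\emptyset$. The following assertions are equivalent:*

(a) *$K$ has property* (\*\*);

(b) *every nonempty closed bounded set has an efficient point;*

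(c) *every nonempty closed bounded set has a properly efficient point;*

(d) *every nonempty closed bounded convex set has a strictly efficient point;*

(e) *every closed bounded set $A$ satisfies $A\subset cl\big((He(A|K)\cap StMin(A|K))+K\big)$.*

*Proof.* Assume (a). Fix $f\in K^\#$ with $\|f\|=1$, a point $a\in A$, and $\epsilon,\lambda>0$. By Corollary 2.4.1, the dilation $C=C(f,\lambda\|\cdot\|)$ has property (\*\*). Proposition 3.4, applied to $C$, gives $\bar x\in StMin(A|C)$ and $c\in C$ with $\|a-\bar x-c\|<\epsilon$. This point belongs to $He(A|K)\cap StMin(A|K)$. For the function $q$ associated with $K$ we have

$$q(\bar x-a)\leqslant\epsilon+q(-c)\leqslant\epsilon+f(c)/\lambda\leqslant\epsilon+(diam\,A+\epsilon)/\lambda.$$

This proves (e). Clearly (e) implies (c) and (d), and (c) implies (b).

Now let $(x_n)$ be bounded and decreasing. Each of its cluster points is a lower bound of the sequence. Since $K$ is pointed, there is at most one. If $(x_n)$ does not converge, some subsequence therefore has no cluster point. The range of that subsequence is closed and bounded and has no efficient point. Thus (b) implies (a).

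Finally, let $z\in\overline{co}\{x_n\}$. If $u\in co\{x_1,\dots,x_N\}$ and $n\geqslant N$, then $q(x_n-z)\leqslant\|u-z\|$. So $q(x_n-z)\to0$. If $z$ is strictly efficient in $\overline{co}\{x_n\}$, it follows that $x_n\to z$. Thus (d) implies (a). ∎

The implication from (a) to (b) is ([12] Theorem 3.4), and its converse is elementary. The substance of Theorem 3.5 lies in (c)–(e).

The second existence theorem of [12] can be strengthened in the same way. A set $A$ is *$K$-closed* if $A+K$ is closed, and *$K$-bounded* if $A\subset A_0+K$ for a bounded set $A_0$.

COROLLARY 3.5.1. *Let $K$ be as in Theorem 3.5 and have property* (\*\*). *If $A$ is nonempty, $K$-bounded, and either closed or $K$-closed, then $A\subset cl(He(A|K)+K)$.*

*Proof.* In a Banach space, property (\*\*) implies that $(M+K)\cap(N-K)$ is bounded whenever $M$ and $N$ are; see [18] and ([12] Remarks 2.11). An almost decreasing sequence $(x_n)$ in $A$ lies in $(A_0+K)\cap(x_1+rB-K)$ for some $r>0$. So it is bounded, and it converges by Proposition 2.4. Every $f\in K^\#$ is bounded below on $A$. If $A$ is closed, Corollary 3.1.1 applies. If $A$ is $K$-closed, apply the closed case to $A+K$ and use $He(A+K|K)\subset He(A|K)$. ∎

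REMARKS 3.6.

1. Under (g) of Theorem 3.3, every strictly efficient point of $A\in\mathcal A$ is a norm limit of points of $Pos(A|K)$. This is a density theorem of Arrow–Barankin–Blackwell type without compactness or a bounded base. The word "strictly" cannot be removed, even in $l^2$ ([9] Proposition 3.7).

2. In ([9] Propositions 3.5 and 3.6), strictly efficient points of closed bounded convex sets are obtained for cones with a bounded base, and are shown to be absent in an example in $c_0$. Theorem 3.5 shows that the exact condition is (\*\*).

3. Israel [16] proved a variant of the Bishop–Phelps theorem in which the point, rather than the functional, is moved within a prescribed closed convex cone. That variant holds for every such cone, in contrast to Theorem 3.3(b).

## 4. Existence Theorems in Fréchet Spaces

Let $E$ be a Fréchet space whose topology is defined by seminorms $p_1\leqslant p_2\leqslant\cdots$, and let $K\neq\{0\}$. Errors which are summable for one seminorm need not be summable in $E$, so Proposition 2.4 is no longer available.

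To obtain a necessary condition we take one sequence for each seminorm and add up the resulting sets. The idea of using countably many sets comes from Peck's example [22] of a closed bounded convex set without support points in a product of nonreflexive Banach spaces. Here there is no product structure, and the difficulty is to keep the sum closed.

PROPOSITION 4.1. *Suppose that for each $m$ there is a bounded $p_m$-decreasing sequence without cluster points (respectively, without weak cluster points). Then there are bounded sequences $(z^m_n)_n$, $m=1,2,\dots$, without cluster points (respectively, without weak cluster points), which have the following property:*

(D) *for every dilation $C$ of $K$ there is $m_0$ such that, for each $m\geqslant m_0$ and each $n$, one has $z^m_n-z^m_{n'}\in int\,C$ for all sufficiently large $n'$.*

*Proof.* Fix $e\in K\setminus\{0\}$. Let $(x_n)$ be the sequence given for the index $m$, and put

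$$r_n=\Big(\frac1n+\sum_{j\geqslant n}q_{p_m}(x_{j+1}-x_j)\Big)^{1/2},\qquad z^m_n=x_n+r_ne.$$

Since $r_n\to0$, the new sequence has the same cluster points and weak cluster points as $(x_n)$. Discarding finitely many terms, we assume that $r_n\leqslant1/m$.

Given a dilation $C$, choose $m_0$ so that $e+\{p_m\leqslant2/m\}\subset int\,C$ for $m\geqslant m_0$. Fix such an $m$, and let $n'>n$ satisfy $r_{n'}\leqslant r_n/2$. We have $q_{p_m}(x_{n'}-x_n)<r_n^2$. Hence $x_n-x_{n'}=k-u$ with $k\in K$ and $p_m(u)<r_n^2$. Put $t=r_n-r_{n'}$. Then $p_m(u/t)\leqslant2r_n\leqslant2/m$, and so

$$z^m_n-z^m_{n'}=k+t(e-u/t)\in int\,C.\qquad∎$$

Property (D) persists when each sequence is replaced by a positive multiple of one of its subsequences. We call such a replacement a *modification*.

PROPOSITION 4.2. *Let $(z^m_n)_n$, $m=1,2,\dots$, be bounded sequences in $E$.*

(i) *If none of them has a cluster point, then after a modification the set*

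$$A=\Big\{\sum_{m}z^m_{\nu(m)}:\ \nu\in\mathbb N^{\mathbb N}\Big\}$$

*is well defined, closed and bounded.*

(ii) *If none of them has a weak cluster point, then after a modification there is an infinite set $M\subset\mathbb N$ for which the convex set*

$$A=\Big\{\sum_{m\in M}2^{-m}\sum_nt_{mn}z^m_n:\ t_{mn}\geqslant0,\ \sum_nt_{mn}=1\text{ for each }m\in M\Big\}$$

*is well defined, closed and bounded.*

*Proof.* (i) Since $E$ is complete, none of the sequences is precompact. Passing to subsequences, we find seminorms $s_m$ and numbers $\gamma_m>0$ with $s_m(z^m_n-z^m_{n'})\geqslant\gamma_m$ for $n\neq n'$. Rescale the sequences one after another, together with the numbers $\gamma_m$, so that for all $n$

$$p_m(z^m_n)\leqslant2^{-m},\qquad s_l(z^m_n)\leqslant4^{l-m}\gamma_l\quad(l<m).$$

The series defining $A$ then converge uniformly in $\nu$, and $A$ is bounded. If $\nu$ and $\nu'$ first differ at the place $l$, the corresponding sums are at $s_l$-distance at least

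$$\gamma_l-2\gamma_l\sum_{i\geqslant1}4^{-i}=\gamma_l/3.$$

Consider a convergent sequence in $A$, with indices $\nu_i$. By induction on $l$, this estimate shows that $\nu_i(l)$ is eventually constant, say equal to $\nu(l)$. By uniform convergence, the limit of the sequence is the point of $A$ with index $\nu$.

(ii) We first choose the modification and the set $M$. Apply Proposition 2.5 to each sequence, and denote by $(g^l_j)_j$ the functionals obtained for the $l$-th one. Rescale the sequences so that $p_m(z^m_n)\leqslant1$. The set $Z$ of all their terms is then bounded, and its closed linear span $F$ is separable.

By equicontinuity, after passing to a subsequence in $j$, the functionals $g^l_j$ converge pointwise on $F$ to some $g^l\in F'$. By (2.2), $g^l(z^l_n)=0$ for all $n$. Put $h^l_j=\kappa_l(g^l_j|_F-g^l)$. For small $\kappa_l>0$ and suitable $\theta_l>0$ we have

$$|h^l_j|\leqslant1\text{ on }Z,\qquad \lim_jh^l_j(x)=0\ \ (x\in F),\qquad \liminf_nh^l_j(z^l_n)\geqslant\theta_l\ \ (j\geqslant 1).$$

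By diagonal extraction, first in $n$ for each $m$ and then in $j$ for each $l$, we may assume that all the limits

$$a_{ljm}=\lim_nh^l_j(z^m_n),\qquad a_{lm}=\lim_ja_{ljm}$$

exist. They have modulus at most $1$, and $a_{mm}\geqslant\theta_m>0$.

For each $m$ the equation $\sum_lc_la_{lm}=0$ defines a closed hyperplane in the space of summable sequences $(c_l)$. By Baire's theorem there is a summable $(c_l)$ such that

$$b_m:=\sum_lc_la_{lm}\neq0\quad\text{for every }m.$$

Changing the sign of $(c_l)$ if necessary, we may assume that $M=\{m:b_m>0\}$ is infinite.

Since $Z$ is bounded and $E$ is complete, $A$ is a well defined bounded subset of $F$. To show that it is closed, let $u_i\in A$ have coefficients $t^i_{mn}$, and let $u_i\to u$. Passing to a subsequence, assume that $t^i_{mn}\to t_{mn}$ for all $m\in M$ and all $n$. Put

$$\delta_m=1-\sum_nt_{mn}\geqslant0,\qquad v=\sum_{m\in M}2^{-m}\sum_nt_{mn}z^m_n.$$

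For fixed $l,j,m$, the numbers $h^l_j(z^m_n)-a_{ljm}$ tend to zero as $n\to\infty$. Therefore

$$\lim_i\sum_nt^i_{mn}h^l_j(z^m_n)=\sum_nt_{mn}h^l_j(z^m_n)+\delta_ma_{ljm}.$$

Summing over $m$ and using dominated convergence, we obtain

$$h^l_j(u-v)=\sum_{m\in M}2^{-m}\delta_ma_{ljm}.$$

Let $j\to\infty$. Since $u-v\in F$, we get $\sum_{m\in M}2^{-m}\delta_ma_{lm}=0$ for every $l$. Multiplying by $c_l$ and summing over $l$ gives

$$\sum_{m\in M}2^{-m}\delta_mb_m=0.$$

All the $b_m$ here are positive, so every $\delta_m$ vanishes. Thus $v\in A$. Moreover $\sum_n|t^i_{mn}-t_{mn}|\to0$ for each $m\in M$, because these are probability vectors converging coordinatewise to a probability vector. Hence $u_i\to v$, and $u=v\in A$. ∎

THEOREM 4.3. *Let $K\neq\{0\}$ be a closed convex cone in a Fréchet space, with $K^\#\neq\emptyset$.*

1. *The following assertions are equivalent:*

   (a) *$Pos(A|K)\neq\emptyset$ for every nonempty closed bounded convex set $A$;*

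   (b) *for some seminorm $p$, every bounded $p$-decreasing sequence has a weak cluster point;*

   (c) *$K$ has a dilation for which every bounded decreasing sequence has a weak cluster point;*

   (d) *$A\subset cl(Pos(A|K)+K)$ for every closed bounded convex set $A$.*

2. *The same equivalences hold with $He$ in place of $Pos$ and with the words "convex" and "weak" deleted from* (a)–(d).

*Proof.* We treat both parts together. Proposition 2.3 shows that (b) and (c) are equivalent. By Corollary 3.1.1, (b) implies (d), and clearly (d) implies (a).

Suppose that (b) fails. Take the sequences of Proposition 4.1. Construct $A$ by Proposition 4.2(ii) in part 1, and by Proposition 4.2(i) in part 2. The modified sequences still satisfy (D). Let $x\in A$ and let $C$ be any dilation of $K$.

In part 1, choose $m\in M$ with $m\geqslant m_0$, and $n$ with $t_{mn}>0$ in a representation of $x$. For large $n'$,

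$$x-2^{-m}t_{mn}(z^m_n-z^m_{n'})\in A\cap(x-int\,C).$$

In part 2, replacing $\nu(m_0)$ by a sufficiently large index likewise gives a point of $A\cap(x-int\,C)$. In both cases $He(A|K)=\emptyset$, so (a) fails. ∎

EXAMPLES 4.4.

*Example 4.4.1.* Let $E$ be the Köthe space of double sequences $x=(x_{ij})$ for which all the norms

$$p_m(x)=\sum_{i\leqslant m}\sum_jj\,|x_{ij}|+\sum_{i>m}\sum_j|x_{ij}|$$

are finite, and let $K$ be its cone of nonnegative elements. Each $p_m$ agrees on $K$ with a continuous linear functional. So $K$ is nuclear and $K^\#\neq\emptyset$. By ([12] Proposition 2.9 and Theorem 3.4), every nonempty closed bounded set has efficient points.

For fixed $m$, consider the vectors $u_n=2^{-n}e_{m+1,2^n}$, where $e_{ij}$ are the unit vectors. They satisfy $p_k(u_n)\leqslant1$ for all $k$, and $p_m(u_n)=2^{-n}$. Hence they form a bounded $p_m$-decreasing sequence. It tends to zero coordinatewise, while the continuous functional $\sum_jjx_{m+1,j}$ equals $1$ on each term. So it has no weak cluster point.

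Every seminorm is dominated by a multiple of some $p_m$, so condition (b) of Theorem 4.3 fails. Thus some nonempty closed bounded convex set in $E$ has no properly efficient point.

*Example 4.4.2.* Let $X\neq\{0\}$ be a KB-space with a strictly positive functional, for instance $L\log L$. Let $E$ consist of the sequences $(x_i)$ in $X$ for which $p_m(x)=\sum_ii^m\|x_i\|$ is finite for all $m$, ordered coordinatewise. A bounded $p_1$-decreasing sequence converges in every coordinate, by Proposition 2.4. Its tails are uniformly small for $p_m$, because it is bounded for $p_{m+1}$. So it converges in $E$, and all the assertions in both parts of Theorem 4.3 hold.

REMARK 4.5. By Corollary 3.1.1, condition (b) of Theorem 4.3 is sufficient in every locally convex space. It is not necessary in that generality. Take $l^1$ with its weak topology and its usual cone. Assertion (a) of part 1 holds by Theorem 3.3. On the other hand, each weakly continuous seminorm vanishes on a closed subspace of finite codimension, and such a subspace contains a bounded sequence without weak cluster points. We do not have a characterization beyond Fréchet spaces.
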